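\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Past}{Past}
\DeclareMathOperator{\Tour}{Tour}
\DeclareMathOperator{\Quota}{Quota}

\begin{document}
\title{Constant-Factor Path Planning for the\\ Expected Cost until Success on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot moves on a graph whose nodes yield success with known probabilities, and wants to minimize the expected cost spent before its first success. A constant-factor planner is known when costs are symmetric and nodes are independent. We treat arbitrary directed graphs with positive costs, where a move may be impossible to undo. The nodes may be independent, or independent given a hidden environment class that takes $M$ values. We show that any $\alpha$-approximation for the directed $k$-Tour problem yields an $O(M\alpha)$-approximation running in time $N^{O(M)}$, where $N$ is the input size. With the constant-factor $k$-Tour algorithm of a recent preprint, this gives a polynomial-time constant-factor planner for independent nodes and for every fixed $M$. The same holds when no node guarantees success and all candidate nodes must be visited. We also show that the exponent must grow linearly with $M$ under the Exponential Time Hypothesis, and that correlating the nodes in disjoint pairs makes even exponential approximation ratios NP-hard.
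\end{abstract}

\section{Introduction}

Consider a rover that searches for a water sample on the slopes of a crater. Descending is cheap, while climbing back is expensive or impossible. A vehicle seeking a connected spot in a strong current is in a similar position, as is a driver looking for parking on one-way streets \cite{arndt}. In each case, the choice of where to look now also decides which places can still be searched later.

Muralidharan and Mostofi \cite{mm} posed the search for a first success as the Min-Exp-Cost-Path problem, on an undirected graph with independent nodes. They proved it NP-hard and asked for polynomial-time planners with an approximation guarantee. Van Ee and Sitters \cite{ves} studied this model under the name of multi-target graph search and obtained a $(14.4+\epsilon)$-approximation. The standard approach to such problems, which goes back to the minimum latency problem \cite{blum94}, performs longer and longer tours from the starting node. It is unavailable when the robot cannot come back. We know of no earlier guarantee for Min-Exp-Cost-Path on directed graphs.

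Two lines of work on directed graphs are close to ours. The first is on directed latency, for which the known results progressed from an $O(\log n)$ ratio \cite{fss}, to a constant in quasi-polynomial time \cite{fs}, to a constant in polynomial time \cite{bm}. There, every node must be visited, and a constant-factor error in the number of unvisited nodes is harmless. In our problem, the probability of failure is \emph{exponential} in the weight collected, so such an error can change the cost by an exponential factor.

The second line asks for a shortest closed walk ($k$-Tour) or open walk ($k$-Stroll) through $k$ distinct nodes. Bateni and Chuzhoy \cite{bc} reduced $k$-Stroll to $k$-Tour with an $O(\log k)$ loss, and a recent preprint \cite{ktour} gives constant ratios for both. These problems have one quota, due at the end of the walk. We must meet an unknown quota at every time scale, essentially exactly. The scales cannot be planned separately, since a node may then be counted in several of them.

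\textbf{Statement of contribution:}
We reduce Min-Exp-Cost-Path on directed graphs to directed $k$-Tour with a constant loss for independent nodes, and with a loss of $O(M)$ for a mixture of $M$ product distributions (Theorem~\ref{thm:main}). Together with \cite{ktour}, this gives a polynomial-time constant-factor planner for every fixed $M$. The result also covers the problem without terminal nodes, called Discounted-Cost-TSP in \cite{mm}. Our main tool is a family of polynomially many node sets, defined by the distances alone. With only a constant slowdown, every path can be reorganized into pieces that collect their weight in nested or disjoint sets of this family, which prevents double counting. We further show that some restriction on the correlations is necessary (Theorem~\ref{thm:hard}).

Several ingredients have precedents. Geometric time scales come from \cite{blum94}, and distance thresholds that a path crosses only once are used in \cite{blum07}. Building directed open walks out of tours is the idea of \cite{bc}. The observation that a short backward arc turns a stretch of the optimal path into a tour is used in \cite{bm}.

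Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:hard} gives the lower bounds. Section~\ref{sec:quota} develops a planner that meets several quotas at once, and Section~\ref{sec:planner} uses it to minimize the expected cost.

\section{Problem Formulation}\label{sec:problem}

\subsection{Directed Min-Exp-Cost-Path Problem}

Let $\mathcal{G}=(\V,\mathcal{E})$ be a directed graph with $n$ nodes, arc costs $l_{uv}>0$ and a starting node $v_s$. It need not be strongly connected. A hidden class $\theta\in\{1,\dots,M\}$ is drawn with probability $\pi_\theta>0$. Given $\theta$, each node $v$ succeeds independently with probability $p_{v,\theta}$, and outcomes do not change over time. The model of \cite{mm} has $M=1$. All data are rational, and $N$ denotes their total encoding length.

The probability that all nodes of a set $S$ fail is
\[
F(S)=\sum_{\theta}\pi_\theta\prod_{v\in S}(1-p_{v,\theta}).
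\]
A path $\Pa=(v_1=v_s,\dots,v_m)$, which may revisit nodes, has expected cost
\begin{equation}\label{eq:cost}
C(\Pa)=\sum_{k=1}^{m-1}F(\{v_1,\dots,v_k\})\,l_{v_kv_{k+1}}.
\end{equation}
A node is \emph{terminal} if it succeeds surely in every class. In \emph{Min-Exp-Cost-Path} we minimize \eqref{eq:cost} over paths that end at a terminal node. In \emph{Min-Exp-Cost-Path-NT} we minimize it over paths that visit every node with a positive probability of success. We assume that a feasible path exists. The robot observes only failures before it stops, so a policy that updates its belief about $\theta$ still follows a fixed path.

\subsection{Routes and Integer Weights}

Let $d(u,v)\in[0,\infty]$ be the shortest-path distance from $u$ to $v$. A \emph{route} is a sequence of nodes with finite consecutive distances, and its \emph{length} is the sum of these distances. It is \emph{simple} if its nodes are distinct. We identify a route with its node set when convenient. To \emph{concatenate} routes, we write them one after the other.

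The expected cost of a route is \eqref{eq:cost} with $d$ in place of $l$. Expanding its steps into shortest paths does not increase this cost. To \emph{shortcut} a route, we delete every interior occurrence of a node that appeared earlier. This preserves the endpoints and the node set, leaves at most $n+1$ entries, and increases neither length nor cost. An optimal path can be ended as soon as it becomes feasible, which happens at a first visit. Hence, as in \cite{mm}, both problems have an optimal solution that is a simple route.

We next replace probabilities with integer weights. If $p_{v,\theta}<1$, let
\[
w_\theta(v)=\Big\lfloor n\log_2\frac{1}{1-p_{v,\theta}}\Big\rfloor .
\]
Let $Z$ be one more than the sum of all these weights, and let $w_\theta(v)=Z$ if $p_{v,\theta}=1$. The weights are polynomially bounded in $N$ and computable in polynomial time. Write $w(S)\in\mathbb{N}^M$ for the vector of total weights of $S$, and compare vectors coordinatewise. Define
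\[
\phi(x)=\sum_{\theta:\,x_\theta<Z}\pi_\theta\,2^{-\lfloor x_\theta/n\rfloor},
\]
which is nonincreasing on $\mathbb{N}^M$.

\begin{lemma}\label{lem:round}
For every $S\subseteq\V$, we have $F(S)\le\phi(w(S))\le 4F(S)$.
\end{lemma}
\begin{proof}
Fix $\theta$ and let $x=w_\theta(S)$. We have $x\ge Z$ exactly when some node of $S$ succeeds surely in class $\theta$, and then the class contributes $0$ to both functions. Otherwise, write $\prod_{v\in S}(1-p_{v,\theta})=2^{-\lambda}$. Since $|S|\le n$, we have $x/n\le\lambda\le x/n+1$. Thus $\lambda-2\le\lfloor x/n\rfloor\le\lambda$.
\end{proof}

We let $\mathcal{W}=\{q\in\mathbb{N}^M:q\le w(\V)\}$, so that $|\mathcal{W}|=N^{O(M)}$.

\subsection{Tours and the Main Result}

In the \emph{directed $k$-Tour} problem we are given a directed graph with nonnegative arc lengths, a root and an integer $k$. We seek a shortest closed walk through the root that visits at least $k$ distinct nodes. Throughout, $\alpha\ge1$ is the ratio of a polynomial-time algorithm for this problem on instances of size polynomial in $N$. This algorithm is the only external result that our planners use. By \cite{bc} and the constant-factor rounding of \cite{stv}, one can take $\alpha=O(\log N)$. By \cite{ktour}, one can take $\alpha=O(1)$. If the algorithm is randomized, we repeat each call, and our guarantees hold with high probability.

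\begin{theorem}\label{thm:main}
On directed graphs with $M$ hidden classes, Min-Exp-Cost-Path can be approximated within $1404\,M\alpha$, and Min-Exp-Cost-Path-NT within $1404\,(M+1)\alpha$, in time $N^{O(M)}$.
\end{theorem}

We use the $k$-Tour algorithm in the following form.

\begin{lemma}\label{lem:tour}
Let $U\subseteq\V$, $a\in\V$ and $q\in\mathcal{W}$. Suppose that some route $\Q$ from $a$ to $a$ of length $L$ has $w(\Q\cap U)\ge q$. Then we can compute in polynomial time such a route, denoted by $\Tour(U,a,q)$, of length at most $M\alpha L$.
\end{lemma}
\begin{proof}
Restrict the graph to the strongly connected component of $a$. For a class $\theta$ with $q_\theta>0$, attach $(n+1)w_\theta(v)$ new leaves to each $v\in U$ by zero-length arcs in both directions, and set $k=(n+1)q_\theta$. The given route extends to a $k$-tour of length $L$. Conversely, a $k$-tour whose original nodes form the set $S$ satisfies $(n+1)w_\theta(S\cap U)+n\ge k$, and so $w_\theta(S\cap U)\ge q_\theta$. Concatenate the tours found for the classes, or return $(a)$ if $q=0$.
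\end{proof}

\section{Computational Complexity}\label{sec:hard}

In this section, we show the limits of any extension of Theorem~\ref{thm:main}. We write ETH for the Exponential Time Hypothesis \cite{ipz}.

\begin{theorem}\label{thm:hard}
Fix an integer $c\ge1$, and consider approximating Min-Exp-Cost-Path within $2^{n^c}$ on acyclic directed graphs.
\begin{enumerate}
\item This is NP-hard when $M$ is part of the input. Under ETH, it cannot be done in time $f(M)N^{o(M)}$ for any function $f$.
\item This is also NP-hard when the nodes are independent except for disjoint pairs, the two nodes of a pair always having the same outcome.
\end{enumerate}
\end{theorem}
\begin{proof}
1) We reduce from positive one-in-three SAT with $m$ clauses and $\nu\le3m$ variables. This problem is NP-complete \cite{gj}. It has no $2^{o(m)}$-time algorithm under ETH, by \cite{ipz} and the standard linear-size reduction from 3-SAT.

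Divide the clauses into $\kappa$ blocks of at most $b=\lceil m/\kappa\rceil$ clauses. Give the clauses of each block the values $1,4,4^2,\dots$, and let $R=4^b$. Let $s_j$ be the total value of block $j$, and let $a_{uj}$ be the total value of its clauses that contain variable $u$. No carries occur in base $4$. Hence an assignment is a solution exactly when $\Delta_j:=\sum_{u\text{ true}}a_{uj}-s_j$ is zero for all $j$.

The graph consists of $v_s$, then one layer with a true node and a false node for each variable, and then a terminal. Consecutive layers are completely joined. There are $M=2\kappa$ equally likely classes $j^+,j^-$. In classes $(j^+,j^-)$, give the true node of $u$ the scores $(a_{uj},R-a_{uj})$, the false node the scores $(0,R)$, and $v_s$ the scores $(\nu R-s_j,s_j)$. A path then has total score $\nu R\pm\Delta_j$ in class $j^\pm$.

Let a node of score $z$ fail with probability $2^{-\Gamma z}$. Arcs into the terminal cost $2^{\Gamma\nu R}$ and the other arcs cost $1$. A path that encodes a solution costs at most $\nu+1$, and any other path costs at least $2^\Gamma/M$. A value of $\Gamma$ polynomial in $m$ makes the ratio exceed $2^{n^c}$, and then $N=4^b m^{O(1)}$. Taking $\kappa=m$ proves NP-hardness. Taking $\kappa$ to be a large constant turns time $f(M)N^{o(M)}$ into $O(2^{\epsilon m})$ for any desired $\epsilon>0$.

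2) We reduce from Max-Cut \cite{gj}, with $m$ edges, no isolated vertices and target $k$. For each vertex $u$ and side $z\in\{0,1\}$, form a directed path with one node $(u,e,z)$ for each edge $e$ at $u$. Arrange these pairs of paths in series, so that the robot chooses a side for each vertex. For $e=uu'$, the nodes $(u,e,z)$ and $(u',e,z)$ share one outcome, which is a failure with probability $2^{-\Gamma}$. The starting node always fails.

A path that encodes a cut of size $k'$ sees $m+k'$ independent outcomes. Let the arcs into the terminal cost $2^{\Gamma(m+k)}$ and the other arcs cost $1$. The expected cost is at most $2m+1$ if $k'\ge k$, and at least $2^\Gamma$ otherwise. Again a polynomial $\Gamma$ suffices.
\end{proof}

\begin{remark}
Unless P$=$NP, there is no polynomial-time approximation scheme even for $M=1$ and symmetric costs. This follows from the construction of \cite{mm} with different parameters. Take a complete graph on $n$ nodes with costs in $\{1,2\}$, let $p_v=\eta/n$, and add a terminal at cost $3n/\eta$ from every node. Visiting a missed node just before the terminal lowers the cost, so we may assume that the path is Hamiltonian. If its length before the last arc is $L$, its cost is a fixed number at most $3n/\eta$, plus a term in $[(1-\eta)L,L]$. A $(1+\eta^2)$-approximation would thus approximate $L$ within $1+O(\eta)$, contradicting \cite{py,almss} for small $\eta$.
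\end{remark}

\section{A Path Planner for Several Quotas}\label{sec:quota}

In this section, we find a short route between two given nodes that meets $M$ quotas exactly. For one quota this is $k$-Stroll, for which a constant ratio is already given in \cite{ktour}. Open routes for different quotas cannot be joined as in Lemma~\ref{lem:tour}, so several quotas need a separate argument.

For a node $c$ and $r\ge0$, define the balls
\[
\Out(c,r)=\{u:d(c,u)\le r\},\qquad \In(c,r)=\{u:d(u,c)\le r\}.
\]

\begin{definition}[Region]
A \emph{basic set} is $\V$, a ball, or the complement of one of these. A \emph{region} is an intersection of at most six basic sets.
\end{definition}

There are $O(n^2)$ basic sets and $O(n^{12})$ regions. The planner keeps a table with an entry $(U,a,b,q)$ for every region $U$, nodes $a,b$ and $q\in\mathcal{W}$. A route $\Q$ is \emph{admissible} for this entry if it goes from $a$ to $b$ and $w(\Q\cap U)\ge q$.
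\begin{enumerate}
\item Initialize each entry with $\Tour(U,a,q)$ followed by $b$, when this route exists.
\item Repeat for $n$ rounds. Form all concatenations of one, two or three stored routes, and shortcut them. Each entry keeps the shortest route that is admissible for it among these.
\item Given $(a,b,q)$, return the shortest stored route $\Q$ from $a$ to $b$ with $w(\Q)\ge q$.
\end{enumerate}
The running time is $N^{O(M)}$. Let $\beta=30M\alpha+2$.

\begin{theorem}\label{thm:quota}
If a simple route $\Pa$ from $a$ to $b$ has $w(\Pa)\ge q$, then the planner returns a route of length at most $\beta$ times that of $\Pa$.
\end{theorem}

We introduce some notation for the proof, which we also use in the next section. Let $\Pa=(v_1,\dots,v_m)$. Let $t_k$ be the length of $(v_1,\dots,v_k)$, so that $0=t_1<\dots<t_m$, and let $L_{ij}=t_j-t_i$. Let $W_k=w(\{v_1,\dots,v_k\})$, with $W_0=0$. The \emph{lens} of an index interval $[i,j]$ is
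\[
\Lambda_{ij}=\Out(v_i,L_{ij})\cap\In(v_j,L_{ij}).
\]
By the triangle inequality, it contains $v_i,\dots,v_j$ and the lens of every subinterval.

We will split $\Pa$ recursively, separating the two sides of each split by a ball. The danger is that a short interval inherits a constraint from every earlier split. The next definition lets us discard all but the nearest constraint on each side.

\begin{definition}[Guard]
A basic set is a \emph{left guard} of $[i,j]$ if it contains $\Lambda_{i'j'}$ for every subinterval $[i',j']$ with $L_{i'j'}\le3L_{ii'}$. It is a \emph{right guard} of $[i,j]$ if it contains $\Lambda_{i'j'}$ for every subinterval with $L_{i'j'}\le3L_{j'j}$.
\end{definition}

Taking $i'=j'$ shows that a guard contains $v_i,\dots,v_j$. A left guard remains one when $j$ is decreased, and a right guard remains one when $i$ is increased.

\begin{lemma}\label{lem:cut}
Let $i\le h\le j$.
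\begin{enumerate}
\item There are $\sigma\in[i,h]$ and a left guard $S$ of $[\sigma,j]$ such that $d(v_h,v_\sigma)\le7L_{ij}$ and, if $\sigma>i$, the set $\V\setminus S$ is a right guard of $[i,\sigma-1]$.
\item There are $\tau\in[h,j]$ and a right guard $S'$ of $[i,\tau]$ such that $d(v_\tau,v_h)\le7L_{ij}$ and, if $\tau<j$, the set $\V\setminus S'$ is a left guard of $[\tau+1,j]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quota}]
Let $A$ be a left guard and $B$ a right guard of $[i,j]$, and let $U=\Lambda_{ij}\cap A\cap B$. We show by induction on $j-i$ that, after $j-i$ rounds, the entry $(U,v_i,v_j,W_j-W_{i-1})$ holds a route of length at most $\beta L_{ij}$. The theorem is the case $[i,j]=[1,m]$ with $A=B=\V$.

If $i=j$, the initial route has length $0$. Otherwise, let $L=L_{ij}>0$, and let $h$ be the first index with $L_{ih}\ge L/2$. Take $\sigma,S,\tau,S'$ from Lemma~\ref{lem:cut}.

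\emph{Case 1: $L_{i\sigma}\ge L/4$ or $L_{\tau j}\ge L/4$.}
In the first situation let $(k,R)=(\sigma,S)$, and otherwise let $(k,R)=(\tau+1,\V\setminus S')$. Either way, $R$ is a left guard of $[k,j]$ and $\V\setminus R$ is a right guard of $[i,k-1]$. By the choice of $h$,
\[
L_{ik}\ge L/4\quad\text{and}\quad L_{k-1,j}\ge L/4 .
\]
The induction hypothesis applies to the disjoint regions
\[
U_1=(\Lambda_{i,k-1}\cap A)\setminus R,\qquad U_2=\Lambda_{kj}\cap R\cap B .
\]
Since $L_{i,k-1}\le3L/4\le3L_{k-1,j}$, we have $\Lambda_{i,k-1}\subseteq B$. In the same way, $\Lambda_{kj}\subseteq A$. Thus $U_1,U_2\subseteq U$, and the concatenation of their two routes is admissible. Its length is at most $\beta L_{i,k-1}+L_{k-1,k}+\beta L_{kj}\le\beta L$.

\emph{Case 2: $L_{i\sigma}<L/4$ and $L_{\tau j}<L/4$.}
The set $U_0=U\cap S\cap S'$ is a region and contains $v_\sigma,\dots,v_\tau$. The closed route $(v_\sigma,\dots,v_\tau,v_h,v_\sigma)$ has length at most $15L$. By Lemma~\ref{lem:tour}, the entry $(U_0,v_\sigma,v_\tau,W_\tau-W_{\sigma-1})$ always holds a route of length at most $(15M\alpha+1)L$.

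The induction hypothesis applies to the two side intervals, with regions
\[
U_1=(\Lambda_{i,\sigma-1}\cap A)\setminus S,\qquad U_2=(\Lambda_{\tau+1,j}\cap B)\setminus S',
\]
where an empty interval is omitted. As in Case~1, both regions lie in $U$. Both are disjoint from $U_0$. They are also disjoint from each other, because $L_{\tau+1,j}<L/4<L_{\sigma,\tau+1}$ gives $U_2\subseteq S$. Hence the routes for $U_1,U_0,U_2$ concatenate to an admissible route. Including the joining steps, its length is at most
\[
(15M\alpha+1)L+\beta(L_{i\sigma}+L_{\tau j})\le\frac{\beta L}{2}+\frac{\beta L}{2}=\beta L .\qedhere
\]
\end{proof}

For $U\subseteq\V$, we write $\Quota(U,a,b,q)$ for the output of this planner when all weights outside $U$ are set to zero.

\section{Constant-Factor Path Planner}\label{sec:planner}

A route from Section~\ref{sec:quota} may collect all its weight at the very end, so its expected cost can be large. We now control the weight collected at every time scale. In this section, $\phi$ can be any nonnegative, nonincreasing function on $\mathbb{N}^M$ that can be evaluated in polynomial time.

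For a route $\Q=(u_1,\dots,u_r)$, a set $U$ and a vector $x$, define
\[
\Phi_{U,x}(\Q)=\sum_{k=1}^{r-1}\phi\big(x+w(\{u_1,\dots,u_k\}\cap U)\big)\,d(u_k,u_{k+1}).
\]
Here $x$ stands for weight that was collected earlier, outside $U$. We write $\Phi=\Phi_{\V,0}$. Shortcutting does not increase $\Phi_{U,x}$.

The planner keeps an entry $(U,a,b,x,y)$ for every region $U$, nodes $a,b$ and $x\le y$ in $\mathcal{W}$. A route $\Q$ is admissible for it if it goes from $a$ to $b$ and $x+w(\Q\cap U)\ge y$.
\begin{enumerate}
\item Initialize each entry with $\Quota(U,a,b,y-x)$, when it exists. Keep a separate copy of these initial routes.
\item Repeat for $n$ rounds. Form all concatenations of one, two or three stored or initial routes, and shortcut them. Each entry keeps the admissible route of least $\Phi_{U,x}$ among these.
\end{enumerate}
The running time is again $N^{O(M)}$.

\begin{theorem}\label{thm:general}
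For every simple route $\Pa$, the final table contains a route $\Q$ with the same endpoints such that
\[
w(\Q)\ge w(\Pa)\quad\text{and}\quad\Phi(\Q)\le351\,M\alpha\,\Phi(\Pa).
\]
\end{theorem}

The idea of the proof is as follows. At time $4^e$, the robot can return to some final stretch of its past at cost $O(4^e)$. We enclose this stretch, and the next time scale, in a ball. The robot collects the whole quota of the ball again from scratch, so overlap with its earlier visits there does no harm. Weight from before that stretch is counted only outside the ball.

Fix $\Pa=(v_1,\dots,v_m)$. For $e\in\mathbb{Z}$, let $h_e$ be the last index with $t_{h_e}\le4^e$, and let $c_e=v_{h_e}$. Let
\[
\Past(k)=\In(v_k,t_k).
\]
This set contains $v_1,\dots,v_k$, and $\Past(k)\subseteq\Past(k+1)$.

\begin{definition}[Clean set]
A basic set $D$ is \emph{clean for $j$} if, for every $e$ with $4^e<t_j$,
\begin{align*}
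c_e\in D&\ \Longrightarrow\ \Out(c_e,7\cdot4^e)\subseteq D,\\
c_e\notin D&\ \Longrightarrow\ \Past(h_e)\cap D=\emptyset .
\end{align*}
\end{definition}

The sets $\V$ and $\emptyset$ are clean for every index. A set that is clean for $j$ is clean for every smaller index.

\begin{lemma}\label{lem:ball}
For every $e\in\mathbb{Z}$ there is a ball $D_e=\Out(c_e,r)$, with $0\le r\le7\cdot4^e$, such that
\begin{enumerate}
\item if $k<h_{e+1}$ and $v_k\in D_e$, then $v_{k+1}\in D_e$;
\item $D_e$ is clean for $h_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

We next give each step of $\Pa$ a budget. For $1\le k<m$, let $e(k)$ be the integer $e$ with $4^e<t_{k+1}\le4^{e+1}$. Writing $e=e(k)$, define
\begin{equation}\label{eq:gamma}
\gamma_k=\phi(W_{h_e})\Big(\beta L_{k,k+1}+(4\beta+7)\,4^e\,\mathbf{1}[k=h_e]\Big).
\end{equation}
Since $h_{e(k)}\le k$, we have
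\begin{equation}\label{eq:step}
\gamma_k\ge\phi(W_k)L_{k,k+1}.
\end{equation}

\begin{lemma}\label{lem:induct}
Let $i\le j$, and let $D,D'$ be clean for $j$. Suppose that $U=(\Past(j)\cap D)\setminus D'$ contains $v_i,\dots,v_j$. After $j-i$ rounds, the entry $(U,v_i,v_j,W_{i-1},W_j)$ holds a route $\Q$ with
\[
\Phi_{U,W_{i-1}}(\Q)\le\sum_{k=i}^{j-1}\gamma_k .
\]
\end{lemma}
\begin{proof}
We use induction on $j-i$. By Theorem~\ref{thm:quota}, the initial route of the entry has length at most $\beta L_{ij}$, which settles $i=j$. For $i<j$, let $e=e(j-1)$ and $h=h_e$. Then $h<j\le h_{e+1}$, and $e(k)=e$ for $h\le k<j$.

\emph{Case 1: $h<i$.}
The initial route costs at most $\phi(W_{i-1})\beta L_{ij}\le\phi(W_h)\beta L_{ij}$, which is at most $\sum_{k=i}^{j-1}\gamma_k$.

\emph{Case 2: $h\ge i$.}
Let $\sigma$ be the first index in $[i,h]$ with $v_\sigma\in D_e$. It exists because $v_h$ is the center of $D_e$. By Lemma~\ref{lem:ball}, the ball contains $v_\sigma,\dots,v_j$. Since $c_e=v_h$ lies in $D$ and not in $D'$, cleanness gives
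\begin{equation}\label{eq:drop}
D_e\subseteq D,\qquad\Past(h)\cap D'=\emptyset .
\end{equation}
Define the regions
\[
U_1=(\Past(\sigma-1)\cap D)\setminus D_e,\qquad U_2=\Past(h)\cap D_e,\qquad U_3=U\cap D_e .
\]
If $\sigma=i$, we omit $U_1$ and everything that refers to it. By \eqref{eq:drop}, we have $U_1\subseteq U\setminus D_e$ and $U_2\subseteq U_3$.

The induction hypothesis applies to $[i,\sigma-1]$ with the clean sets $(D,D_e)$, and to $[\sigma,h]$ with $(D_e,\emptyset)$. Let $\Q_1$ and $\Q_2$ be the routes in these two entries after $j-i-1$ rounds. Let
\[
\Q_3=\Quota(U_3,v_\sigma,v_j,W_j-W_{\sigma-1}).
\]
Since $U_3$ contains $v_\sigma,\dots,v_j$, this initial route exists and has length at most $\beta L_{\sigma j}\le4\beta\cdot4^e$. Moreover, $d(v_h,v_\sigma)\le7\cdot4^e$, so $\Q_1,\Q_2,\Q_3$ can be concatenated.

The concatenation is admissible. Indeed, $\Q_1$ collects at least $W_{\sigma-1}-W_{i-1}$ in $U_1$, and $\Q_3$ collects at least $W_j-W_{\sigma-1}$ in the disjoint set $U_3$. We bound its cost $\Phi_{U,W_{i-1}}$ in four parts.
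\begin{itemize}
\item Since $U_1\subseteq U$, the steps of $\Q_1$ cost at most $\Phi_{U_1,W_{i-1}}(\Q_1)\le\sum_{k=i}^{\sigma-2}\gamma_k$.
\item After $\Q_1$, the argument of $\phi$ is at least $W_{\sigma-1}$. By \eqref{eq:step}, the step from $v_{\sigma-1}$ to $v_\sigma$ costs at most $\gamma_{\sigma-1}$.
\item Since $U_2\subseteq U\setminus U_1$, the steps of $\Q_2$ cost at most $\Phi_{U_2,W_{\sigma-1}}(\Q_2)\le\sum_{k=\sigma}^{h-1}\gamma_k$.
\item After $\Q_2$, the argument of $\phi$ is at least $W_h$. The return to $v_\sigma$ and the steps of $\Q_3$ together cost at most $\phi(W_h)(4\beta+7)4^e\le\gamma_h$.
\end{itemize}
The total is at most $\sum_{k=i}^{h}\gamma_k$, and $h\le j-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Lemma~\ref{lem:induct} to $[1,m]$ with $D=\V$ and $D'=\emptyset$. We obtain a stored route $\Q$ from $v_1$ to $v_m$ with $w(\Q)\ge W_m$ and $\Phi(\Q)\le\Phi_{U,0}(\Q)\le\sum_k\gamma_k$.

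Let $E=\{e(k):1\le k<m\}$. The steps with $e(k)=e$ have total length at most $4^{e+1}$, and at most one of them has $k=h_e$. Hence \eqref{eq:gamma} gives
\[
\sum_k\gamma_k\le(8\beta+7)\sum_{e\in E}4^e\phi(W_{h_e}).
\]
On the other hand, $\Phi(\Pa)=\int_0^{t_m}\phi(W_{k(t)})\,dt$, where $k(t)$ is the last index with $t_k\le t$. For $e\in E$, the interval $(4^{e-1},4^e]$ lies in $(0,t_m)$, and on it the integrand is at least $\phi(W_{h_e})$. These intervals are disjoint, so
\[
\Phi(\Pa)\ge\frac34\sum_{e\in E}4^e\phi(W_{h_e}).
\]
Finally, $\frac43(8\beta+7)=\frac43(240M\alpha+23)\le351M\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the planner with the weights and the function $\phi$ of Section~\ref{sec:problem}. Among the stored routes from $v_s$ to a terminal node, choose one of least $\Phi$ and expand it into a path. If $\Pa^*$ is an optimal simple route, Lemma~\ref{lem:round} and Theorem~\ref{thm:general} bound the expected cost of this path by
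\[
351M\alpha\,\Phi(\Pa^*)\le1404M\alpha\,C(\Pa^*).
\]

For Min-Exp-Cost-Path-NT, add a coordinate to $w$ that equals $1$ on the nodes that must be visited and $0$ elsewhere, and let $\phi$ ignore it. The inequality $w(\Q)\ge w(\Pa^*)$ then forces $\Q$ to visit all these nodes. We choose the best stored route from $v_s$ that does so, and the same bound holds with $M+1$ in place of $M$.
\end{proof}

\section{Conclusions and Future Work}

We showed that, for a fixed number of hidden classes, the expected cost until success on a directed graph can be approximated as well as directed $k$-Tour, up to a constant factor. With \cite{ktour}, a constant-factor planner therefore needs neither symmetric costs nor the ability to return. Correlated pairs of nodes, in contrast, rule out any useful guarantee on directed graphs unless P$=$NP.

Our constants and the degree of the running time are large, and we do not propose the planners for practical use. A faster planner with a constant ratio is a natural next goal. We also leave open whether the ratio can be made independent of $M$, and what can be guaranteed when the robot observes more than success or failure at each node.

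\appendix

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Let $L=L_{ij}$, and define $g_k=d(v_h,v_k)+3L_{ik}\in[0,\infty]$ for $k\in[i,j]$. The triangle inequality gives $g_{k+1}\le g_k+4L_{k,k+1}$. Consider the intervals $[g_k,g_{k+1})$, which are empty when $g_k\ge g_{k+1}$. They are half-open, finite in number, and of total length at most $4L$. Hence they do not cover the closed interval $[3L,7L]$. Let $z$ be an uncovered point.

If $g_k\le z$, then $g_{k+1}\le z$. Also, $g_h=3L_{ih}\le z$. The indices with $g_k\le z$ therefore form an interval $[\sigma,j]$ with $\sigma\le h$. Let $r=z-3L_{i\sigma}\in[0,7L]$ and $S=\Out(v_h,r)$. Then
\begin{align}
d(v_h,v_k)&\le r-3L_{\sigma k}&&\text{for }\sigma\le k\le j,\label{eq:in}\\
d(v_h,v_k)&> r+3L_{k\sigma}&&\text{for }i\le k<\sigma.\label{eq:out}
\end{align}
In particular, $d(v_h,v_\sigma)\le7L$.

Let $u\in\Lambda_{i'j'}$. If $[i',j']\subseteq[\sigma,j]$ and $L_{i'j'}\le3L_{\sigma i'}$, then \eqref{eq:in} gives
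\[
d(v_h,u)\le d(v_h,v_{i'})+L_{i'j'}\le r .
\]
So $S$ is a left guard of $[\sigma,j]$. If $[i',j']\subseteq[i,\sigma-1]$ and $L_{i'j'}\le3L_{j',\sigma-1}$, then \eqref{eq:out} gives
\[
d(v_h,u)\ge d(v_h,v_{j'})-L_{i'j'}>r .
\]
So $\V\setminus S$ is a right guard of $[i,\sigma-1]$. This proves the first part.

Reversing all arcs and the order of $\Pa$ preserves lenses and basic sets, and exchanges left and right guards. The second part thus follows from the first. \qed

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

Let $f(u)=d(c_e,u)$. We forbid two kinds of radii.
\begin{enumerate}
\item For each $k<h_{e+1}$, forbid $[f(v_k),f(v_{k+1}))$. Since $f(v_{k+1})\le f(v_k)+L_{k,k+1}$, these intervals have total length at most $4\cdot4^e$.
\item For each $e'<e$ with $f(c_{e'})<\infty$, forbid $[f(c_{e'})-4^{e'},\,f(c_{e'})+7\cdot4^{e'}]$. These intervals have total length at most $8\sum_{e'<e}4^{e'}=\frac83\cdot4^e$.
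\end{enumerate}
Since $4+\frac83<7$, some $r\in[0,7\cdot4^e]$ is not forbidden. Let $D_e=\Out(c_e,r)$. The first property follows from avoiding the first kind of interval.

For the second property, suppose that $4^{e'}<t_{h_e}$, so that $e'<e$. If $c_{e'}\in D_e$, then $r>f(c_{e'})+7\cdot4^{e'}$, and so $\Out(c_{e'},7\cdot4^{e'})\subseteq D_e$. If $c_{e'}\notin D_e$, then $r<f(c_{e'})-4^{e'}$, which also holds when $f(c_{e'})=\infty$. Every $u\in\Past(h_{e'})$ has $d(u,c_{e'})\le4^{e'}$, and hence $f(u)\ge f(c_{e'})-4^{e'}>r$. Thus $\Past(h_{e'})\cap D_e=\emptyset$. \qed

\end{document}
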